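# Minimax Regret in Polynomial Time for Linear Contextual Stochastic Shortest Path with High-Dimensional Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear Contextual Stochastic Shortest Path (CSSP), an adversary opens each episode with a $d$-dimensional context that mixes $d$ unknown shortest path problems. The known regret bound for this model grows linearly with $d$ and polynomially with the inverse of the smallest loss $\ell_{\min}$. We give a polynomial-time algorithm with regret

$$\widetilde O\Big(B_\star S\sqrt{dAK\cdot\min\{d,\sqrt{SA}\}}+B_\star d^2S^2A\Big).$$

Here $S$, $A$ and $K$ count states, actions and episodes, $B_\star$ bounds the optimal expected loss, and $\ell_{\min}$ appears only in logarithms. For $d\ge\sqrt{SA}$ the leading term is $B_\star S^{5/4}A^{3/4}\sqrt{dK}$, so the exponent of the dimension is halved. We also prove a lower bound against adaptive adversaries that matches the leading term up to logarithmic factors.

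## 1 Introduction

A learner in a CSSP sees a context and must then reach a goal state at small total loss, in an environment determined by that context. Polikar and Cohen (2025) introduced the linear version of this problem. When all losses are at least $\ell_{\min}$, their main theorem (Theorem 4.1 there) gives regret

$$\widetilde O\Big(\sqrt{d^2S^3AB_\star^3K/\ell_{\min}}+d^2S^3AB_\star^3/\ell_{\min}^2\Big).$$

For general losses they obtain a rate of $K^{2/3}$. We know of no later improvement.

Without contexts, the minimax rate is $\widetilde\Theta(B_\star\sqrt{SAK})$ (Rosenberg et al., 2020; Cohen et al., 2021; Tarbouriech et al., 2021). For linear mixture SSP, the optimal rate is linear in the number of parameters (Min et al., 2022; Di et al., 2023). A linear CSSP has about $dS^2A$ parameters, so that rate would read $B_\star dS^2A\sqrt K$ here.

Let $\kappa=\min\{d,\sqrt{SA}\}$. Our algorithm, DB-CSSP, has leading regret term $\widetilde O(B_\star S\sqrt{\kappa dAK})$. This improves the leading term of Polikar and Cohen by a factor of $\sqrt{(d/\kappa)SB_\star/\ell_{\min}}$. We also reduce their additive term, and replace $K^{2/3}$ by $\sqrt K$ for general losses. Our lower bound shows that the leading term is optimal once $\kappa\gtrsim\log(SA)$.

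The main difficulty is to go below linear dependence on $d$. A ridge confidence interval that is valid for every context is about $\sqrt d$ standard errors wide, and optimism pays for its full width. We construct a predictor that is accurate to about $\sqrt\kappa$ standard errors, apart from an excess whose weighted squares sum to $\widetilde O(d/\kappa)$ (Lemma 5). Optimism then pays for the first part of the error and randomized exploration pays for the excess. The two costs balance at $\kappa=\sqrt{SA}$.

The upper and lower bounds match for $K\ge d^3S^2A/\kappa$. The lower bound uses an adaptive adversary and losses that are polynomially small in $d$ and $S$. We do not determine the optimal rate for shorter horizons, oblivious contexts, or constant $\ell_{\min}$.

### 1.1 Additional related work

The closest work in technique is Jin (2026), who showed that linear bandits with adaptively chosen action sets pay a fourth root of the number of actions. That paper trades narrow confidence intervals against a budget of repairs, and proves its lower bound by correlating a hidden action with the posterior error. We use both ideas. Its algorithms enumerate exponentially many repair sequences, whereas our predictor is a quadratic program. The constraints of this program use a variant of the decorrelating weights of Deshpande et al. (2018).

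Linear contextual MDPs with a finite horizon were studied by Modi et al. (2018) and Modi and Tewari (2020). Levy et al. (2026) treat i.i.d. contexts with general function classes. Our exploration rule is a logarithmic barrier on occupancy measures, as in Levy et al. (2023); see also Foster et al. (2021).

Several other tools are borrowed. Coordinatewise variance bounds for SSP appear in Rosenberg et al. (2020), and regression weights that account for uncertainty appear in Zhou and Gu (2022). Zhang et al. (2022) remove poorly estimated transitions from the model. Our total variance calculations follow Chen et al. (2021).

## 2 Preliminaries

### 2.1 Stochastic Shortest Path (SSP)

An SSP has finite state and action sets, and we write $S$ and $A$ for both the sets and their sizes. Playing $a$ in $s$ gives a random loss in $[0,1]$ with mean $\ell(s,a)$, and a next state drawn from $P(\cdot\mid s,a)$ on $S\cup\{g\}$. Play stops at the goal $g$.

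A stationary policy is *proper* if it reaches $g$ almost surely from every state. Let $V^\star(s)$ be the least expected total loss of a proper policy started at $s$, with $V^\star(g)=0$.

**Lemma 1** (Bertsekas and Tsitsiklis, 1991). *Suppose a proper policy exists and all mean losses are positive. Then*
$$V^\star(s)=\min_a\Big\{\ell(s,a)+\sum_{s'}P(s'\mid s,a)V^\star(s')\Big\},$$
*and a deterministic policy $\pi^\star$ attaining these minima is proper and optimal among all policies.*

### 2.2 Concentration inequality for martingales

We use the time-uniform form of Freedman's inequality (Beygelzimer et al., 2011, combined with Ville's inequality).

**Lemma 2.** *Let $X_t$ be martingale differences with $|X_t|\le R$, and fix $0<\nu\le1/R$ and $\Lambda>0$. With probability at least $1-e^{-\Lambda}$, for all $n$,*
$$\sum_{t\le n}X_t\le\nu\sum_{t\le n}\mathbb E[X_t^2\mid\mathcal F_{t-1}]+\Lambda/\nu .$$
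*In particular, adapted variables $Y_t\in[0,1]$ satisfy $\sum_{t\le n} Y_t\le2\sum_{t\le n}\mathbb E[Y_t\mid\mathcal F_{t-1}]+\Lambda$ for all $n$ with the same probability.*

## 3 Problem Setup: Adversarial Linear-Contextual SSP

Contexts lie in the probability simplex of $\mathbb R^d$. Each context $c$ specifies an SSP with mean losses $\ell^c$, transitions $P^c$, initial state $s^c_{\rm init}$ and optimal value $V_c^\star$.

**Interaction protocol.** Before each episode, an adversary reveals a context. It may use the true model and the entire history. The learner then acts until it reaches $g$. It observes every loss and transition and may change its policy at any step.

Our assumptions are those of Polikar and Cohen.

**Assumption 1.** Every context admits a proper policy.

**Assumption 2.** All mean losses are at least $\ell_{\min}>0$.

**Assumption 3.** There are unknown mean losses $\ell_1,\dots,\ell_d$ with values in $[0,1]$ and unknown transition kernels $P_1,\dots,P_d$ such that $\ell^c=\sum_jc_j\ell_j$ and $P^c=\sum_jc_jP_j$.

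To each pair $(s,a)$ we attach a set $\mathcal I(s,a)$ of $S+2$ *coordinates*: one for the loss and one for each next state, including $g$. There are $D=SA(S+2)$ coordinates in all.

When $(s,a)$ is played, each $i\in\mathcal I(s,a)$ receives an observation $y\in[0,1]$, which is the loss or the indicator of the corresponding next state. Its conditional mean is $p_i=\langle c,\theta_i^\star\rangle$ for a fixed $\theta^\star_i\in[0,1]^d$. Its conditional variance is at most $p_i$.

**Learning formulation.** The regret $R_K$ is the total loss in $K$ episodes minus the sum of $V_c^\star(s^c_{\rm init})$ over their contexts. It is infinite if some episode does not end. We let $B=B_\star\ge1$ bound $V_c^\star(s)$ for all $c$ and $s$. We let $T_\star\ge1$ bound the expected time that the optimal proper policies need to reach $g$.

## 4 Algorithm and Main Result

DB-CSSP (DeBiased CSSP) receives $K$, $B$, $\ell_{\min}$ and $\delta\in(0,1)$. For a sufficiently large absolute constant $C_0$, it sets

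$$\Lambda=\Big\lceil C_0\log\frac{2dSAKB}{\ell_{\min}\delta}\Big\rceil,\qquad\beta=\Lambda\sqrt d,\qquad\varepsilon=\frac1{\Lambda\sqrt K},$$
$$\gamma=\Lambda^6d+\sqrt{\frac{\kappa K}{dS^2A}},\qquad\eta=\frac{\kappa}{\gamma SA}.$$

Constants in $O(\cdot)$ are absolute and do not depend on $C_0$.

Episodes are split into *intervals* $m=1,2,\dots$, numbered across episodes. Interval $m$ has context $c_m$ and first state $s^m$, and it uses one stationary policy. Each of its steps, except possibly the last, is declared *regular* before the outcome of that step is seen.

We first describe two estimates for a fixed coordinate, whose index we omit.

**The coarse estimate.** Observations in interval $m$ get weight $1/v_m$. Before step $t$, let
$$\Sigma^{(t)}=I+\sum\frac{cc^\top}{v},\qquad\hat\theta^{(t)}=(\Sigma^{(t)})^{-1}\sum\frac{cy}{v},$$
with sums over the coordinate's earlier observations. Write $\Sigma_m,\hat\theta_m$ for these quantities at the start of interval $m$, and set
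$$w_m=\|c_m\|_{\Sigma_m^{-1}}\in(0,1],\qquad v_m=\max\{\langle c_m,\hat\theta_m\rangle,0\}+\beta w_m. \tag{1}$$

**The fine estimate.** Each context is tested against the observations that arrive after it was chosen. Let $n_m$ be the number of the coordinate's observations at regular steps of interval $m$, and let $Y_m$ be their sum. For $j\le m$, define
$$r_{j,j}=c_j,\qquad\alpha_{j,m}=\frac{\kappa\,c_m^\top\Sigma_m^{-1}r_{j,m}}{v_m},\qquad r_{j,m+1}=r_{j,m}-n_m\alpha_{j,m}c_m. \tag{2}$$
Let $\Theta_m$ be the set of $\theta\in\mathbb R^d$ such that
$$\Big|\sum_{l=j}^{m'-1}\alpha_{j,l}\big(Y_l-n_l\langle c_l,\theta\rangle\big)\Big|\le2\Lambda\sqrt\kappa\,w_j\qquad\text{for all }j<m'\le m. \tag{3}$$
These convex sets decrease with $m$. The fine estimate is
$$\theta_m=\arg\min_{\theta\in\Theta_m}F_m(\theta),\qquad F_m(\theta)=\|\theta\|^2+\sum_{l<m}\sum_t\frac{\langle c_l,\theta-\hat\theta^{(t)}\rangle^2}{v_l}, \tag{4}$$
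where $t$ ranges over all of the coordinate's observations in interval $l$. The Hessian of $F_m$ is $2\Sigma_m$. If $\Theta_m$ is empty, set $\theta_m=0$.

**The estimated model.** Now fix the interval and index these quantities by coordinate. A *model* $f$ assigns to each pair a mean loss $f_\ell\in[0,1]$ and a distribution $(f_{s'})$ on $S\cup\{g\}$. Let $\mathcal P_m$ be the set of models with $|f_i-\langle c_m,\hat\theta_i\rangle|\le\beta w_i$ for all $i$. It is a product over pairs of convex sets.

The estimated model $\tilde f$ is the projection of the fine predictions $(\langle c_m,\theta_i\rangle)_i$ onto $\mathcal P_m$ in the norm $(\sum_i x_i^2/v_i)^{1/2}$. If $\mathcal P_m$ is empty, use any model.

**Ending an interval.** Define
$$h(s,a)=\sum_{i\in\mathcal I(s,a)}\frac{w_i^2}{v_i},\qquad\lambda(s,a)=\gamma h(s,a)+\frac{\varepsilon v_\ell(s,a)}B,\qquad\omega=e^\lambda-1,$$
where $v_\ell$ belongs to the loss coordinate. A transition coordinate is *known* if $v_i\ge4\Lambda\beta w_i$, and *unknown* otherwise.

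A step at $(s,a)$ is declared regular with probability $e^{-\lambda(s,a)}$. The interval ends after a step that is not regular, makes an unknown transition, or reaches $g$.

**The policy.** The *flow* $q(s,a)$ of a stationary randomized policy in a model $f$ is its expected number of regular steps at $(s,a)$ during the interval. Flows are exactly the nonnegative solutions of
$$\sum_a(1+\omega(s',a))q(s',a)=\mathbb 1\{s'=s^m\}+\sum_{(s,a):\,(s,a,s')\text{ known}}q(s,a)f_{s'}(s,a),\qquad s'\in S. \tag{5}$$
Indeed, a solution is the flow of $\pi(a\mid s)\propto(1+\omega(s,a))q(s,a)$, because $\omega>0$ makes the system for a fixed policy uniquely solvable.

Among the flows of $\tilde f$, the algorithm chooses $\tilde q$ to minimize
$$\langle q,\tilde f_\ell-B\omega\rangle-\eta B\sum_{s,a}\log\big(q(s,a)+\eta^2\big). \tag{6}$$
The term $-B\omega$ is an optimistic bonus, and the barrier forces exploration.

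> **Algorithm 1 (DB-CSSP).** For each interval $m$, until $K$ episodes have ended:
>
> 1. Compute (1)–(4) for every coordinate and form $\tilde f$.
> 2. Minimize (6) subject to (5), and let $\pi$ be the policy of $\tilde q$.
> 3. At the current state $s$, draw $a\sim\pi(\cdot\mid s)$. Declare the step regular with probability $e^{-\lambda(s,a)}$.
> 4. Play $a$ and record the observations. Return to line 3 unless the interval has ended.

**Theorem 4.1.** *Under Assumptions 1–3, with probability at least $1-\delta$, DB-CSSP completes all $K$ episodes and*
$$R_K=O\Big(\Lambda^4B_\star S\sqrt{\kappa dAK}+\Lambda^{10}B_\star d^2S^2A\Big),\qquad\kappa=\min\{d,\sqrt{SA}\}.$$

**Theorem 4.2.** *There are absolute constants $C_1,c_1>0$ with the following property. Let $S\ge8$, $A\ge2$, $B\ge1$, $\kappa\ge C_1\log(SA)$ and $K\ge\kappa dS^2A$. For every learner there are an adaptive adversary and an instance satisfying Assumptions 1–3, with optimal values at most $B$ and $\ell_{\min}\ge1/(dS^2\log_2^4S)$, such that*
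$$\mathbb E R_K\ge c_1BS\sqrt{\kappa dAK/\log(SA)}.$$

**General losses.** Since $\ell_{\min}$ enters only through $\Lambda$, Assumption 2 can be removed at a logarithmic price.

**Corollary 4.3.** *Suppose only Assumptions 1 and 3 hold. Let $0<\epsilon\le1/(KT_\star)$ and run DB-CSSP on the losses $(\ell+\epsilon)/2$. Then the bound of Theorem 4.1 holds with $\epsilon/2$ in place of $\ell_{\min}$. For $K\ge T_\star$, the choice $\epsilon=K^{-2}$ needs no knowledge of $T_\star$.*

*Proof.* The new losses are linear because the entries of a context sum to one. Their optimal values are at most $(V_c^\star+\epsilon T_\star)/2\le B$. The original regret is at most twice the new regret plus $K\epsilon T_\star\le1$. ∎

**Computational complexity.** Line 1 solves convex quadratic programs of polynomial size. From line 2 we use only the following inequality, for all flows $q$ of $\tilde f$:
$$\langle\tilde q-q,\tilde f_\ell-B\omega\rangle\le\eta B\Big(2SA-\sum_{s,a}\frac{q(s,a)}{\tilde q(s,a)+\eta^2}\Big). \tag{7}$$
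This follows from first-order optimality up to an error of $\eta BSA$. The objective is $B\eta^{-3}$-smooth, and on the event $\Omega$ below all flows have mass at most $B/(\varepsilon\ell_{\min})$. The Frank–Wolfe method therefore reaches (7) after polynomially many linear programs (Jaggi, 2013). On the event of Theorem 4.1, the number of arithmetic operations is polynomial in $d,S,A,K,B/\ell_{\min}$ and $\log(1/\delta)$.

### 4.1 Regret analysis

Call an interval *early* if its first step has index at most $T_0=e^{\Lambda/3}$. Let $M\le T_0$ be the number of early intervals. We analyze these intervals and show at the end that there are no others.

**High probability event.** Let $\Omega$ be the event that the following hold for every early interval $m$.

1. For every coordinate, $\|\hat\theta_m-\theta^\star\|_{\Sigma_m}\le\beta$ and $F_m(\theta^\star)\le\beta^2$.
2. The sum of $\lambda$ over the regular steps of the interval is at most $\Lambda$.
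3. For every coordinate, $\theta^\star\in\Theta_m$.

**Lemma 3.** $\Pr(\Omega)\ge1-\delta/2$.

The proof is in Appendix A.1. Item 1 implies that the true model $p$ lies in $\mathcal P_m$. Item 2 implies that every coordinate satisfies
$$\varrho_m:=\kappa n_mw_m^2/v_m\le\kappa\Lambda/\gamma\le1. \tag{8}$$

We start with a deterministic property of the recursion (2).

**Lemma 4.** *Suppose $\varrho_l\le1$ for all $l<m$. Then*

*(a) for every $j\le m$, $\ \|r_{j,m}\|^2_{\Sigma_m^{-1}}+\kappa^{-1}\sum_{l=j}^{m-1}n_lv_l\alpha_{j,l}^2\le w_j^2$;*

*(b) $\sum_{j<m}(\kappa n_j/v_j)\,r_{j,m}r_{j,m}^\top\preceq\Sigma_m$.*

*Proof.* Fix $l<m$ and let $z=\sqrt{\kappa n_l/v_l}\,\Sigma_l^{-1/2}c_l$, so that $\|z\|^2=\varrho_l$. The recursion reads
$$\Sigma_l^{-1/2}r_{j,l+1}=(I-zz^\top)\Sigma_l^{-1/2}r_{j,l}.$$
This step reduces the squared norm by
$$(2-\varrho_l)\langle z,\Sigma_l^{-1/2}r_{j,l}\rangle^2\ge n_lv_l\alpha_{j,l}^2/\kappa.$$
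Since $\Sigma_{l+1}\succeq\Sigma_l$, summing over $l$ proves (a).

For (b), assume the claim at $l$. Multiply the sum at $l+1$ by $\Sigma_l^{-1/2}$ on both sides. The result is at most $(I-zz^\top)(I+zz^\top)(I-zz^\top)$. Every eigenvalue of this matrix is $1$ or $(1-\varrho_l)^2(1+\varrho_l)\le1$. The sum is therefore at most $\Sigma_l\preceq\Sigma_{l+1}$. ∎

The next lemma is the source of the improved dependence on $d$. Put $\tau=4\Lambda^2\sqrt\kappa$.

**Lemma 5.** *On $\Omega$, every coordinate satisfies*
$$\sum_{j=1}^M\frac{n_j}{v_j}\Big(|\langle c_j,\theta_j-\theta^\star\rangle|-\tau w_j\Big)_+^2\le\frac{2\Lambda^4d}{\kappa}.$$

*Proof.* Let $\phi_m=F_m(\theta_m)$ for $m\le M$. For this proof only, set $\theta_m=\theta^\star$ and $\phi_m=F_M(\theta^\star)$ for $m>M$. The functions $F_m$ increase and the sets $\Theta_m$ decrease, so $\phi$ is nondecreasing with values in $[0,\beta^2]$.

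Let $j\le m\le M$ and $m'>m$. Both $\theta_m$ and $\theta_{m'}$ lie in $\Theta_m$, and $\sum_{l=j}^{m-1}\alpha_{j,l}n_lc_l=c_j-r_{j,m}$. Subtracting their constraints (3) gives
$$|\langle c_j-r_{j,m},\theta_m-\theta_{m'}\rangle|\le4\Lambda\sqrt\kappa\,w_j. \tag{9}$$
Since $\theta_m$ minimizes $F_m$ over the convex set $\Theta_m$,
$$\|\theta_m-\theta_{m'}\|_{\Sigma_m}^2\le F_m(\theta_{m'})-F_m(\theta_m)\le\phi_{m'}-\phi_m.$$
Using Lemma 4(b) for $j<m$ and (8) for $j=m$, we obtain
$$\sum_{j\le m}\frac{n_j}{v_j}\langle r_{j,m},\theta_m-\theta_{m'}\rangle^2\le\frac2\kappa(\phi_{m'}-\phi_m). \tag{10}$$

We now decompose time dyadically. Let $m_k(j)$ be the least multiple of $2^k$ that is at least $j$. Since $2^\Lambda>M$,
$$\theta_j-\theta^\star=\sum_{k=0}^{\Lambda-1}\big(\theta_{m_k(j)}-\theta_{m_{k+1}(j)}\big).$$
The $k$-th term vanishes unless $m=m_k(j)$ is an odd multiple of $2^k$ and $m\le M$. In that case let $\xi_{j,k}=\langle r_{j,m},\theta_m-\theta_{m+2^k}\rangle$, and otherwise let $\xi_{j,k}=0$. By (9),
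$$|\langle c_j,\theta_j-\theta^\star\rangle|\le\tau w_j+\sum_k|\xi_{j,k}|.$$
For fixed $k$, the ranges $[m,m+2^k]$ are disjoint, so (10) gives $\sum_j(n_j/v_j)\xi_{j,k}^2\le2\beta^2/\kappa$. By Cauchy–Schwarz over $k$, the sum in the lemma is at most $2\Lambda^2\beta^2/\kappa$. ∎

We turn to a single interval with $p\in\mathcal P_m$. By (1), all $f,f'\in\mathcal P_m$ satisfy
$$0\le v_i-f_i\le2\beta w_i,\qquad|f_i-f_i'|\le\min\{v_i,2\beta w_i\},\qquad v_i\le2f_i+4\beta^2w_i^2/v_i. \tag{11}$$
The last inequality uses $2\beta w_i\le v_i/2+2\beta^2w_i^2/v_i$. At each pair, the definition of an unknown transition gives
$$\sum_{s'\text{ unknown}}f_{s'}\le16\Lambda^2\beta^2h\le\gamma h\le\lambda\le\omega. \tag{12}$$

Define the squared error and its excess by
$$x(s,a)=\sum_{i\in\mathcal I(s,a)}\frac{(\tilde f_i-p_i)^2}{v_i},\qquad u=\big(\sqrt x-\tau\sqrt h\big)_+^2.$$
By (11), $u\le x\le\min\{3,4\beta^2h\}$. Projection does not increase the distance to $p$ at any pair. The triangle inequality then gives
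$$u(s,a)\le\sum_{i\in\mathcal I(s,a)}\frac{(|\langle c_m,\theta_i-\theta_i^\star\rangle|-\tau w_i)_+^2}{v_i}.$$
A subscript $t$ will denote evaluation at the pair played at step $t$. On $\Omega$, Lemma 5 bounds the total excess over the early intervals:
$$\sum_{t\text{ regular}}u_t\le2\Lambda^4Dd/\kappa. \tag{13}$$

The rule for ending intervals makes planned and actual flows comparable.

**Lemma 6.** *Suppose $p\in\mathcal P_m$. The flows $q,q'$ of one policy in any two models $f,f'\in\mathcal P_m$ satisfy $\sum_{s,a}(1+\omega)(q-2q')_+\le\eta^2$.*

Let $V=V^\star_{c_m}$ and write $fV(s,a)=\sum_{s'}f_{s'}(s,a)V(s')$. The true *gap* is
$$\Delta(s,a)=p_\ell(s,a)+pV(s,a)-V(s)\in[0,2B].$$

**Lemma 7.** *Suppose $p\in\mathcal P_m$, and let $\bar q$ be the flow of the chosen policy in $p$. The expected sum of gaps in the interval is*
$$O(B)\cdot\Big(\langle\bar q,\omega\rangle+\frac{\langle\bar q,u\rangle}\eta+\frac{\tau^2}\gamma\Big).$$

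These two lemmas are proved in Appendices A.2 and A.3. Summed over intervals, the first two terms contribute $\widetilde O(B\gamma Dd)$ and the third contributes $\widetilde O(B\kappa K/\gamma)$. Our choice of $\gamma$ balances them. Appendix A.4 completes the proof of Theorem 4.1, and Appendix A.5 proves Theorem 4.2.

## A Proofs

Some concentration inequalities below have hypotheses that are determined before the relevant step or interval. We apply each one to the process stopped when its hypotheses first fail, and check that this does not happen on the event under consideration.

### A.1 Proof of Lemma 3

**Item 1.** Fix a coordinate and a step $t$ at which it observes $y$, with context $c$ and weight $1/v$. Let $\bar w=\|c\|_{(\Sigma^{(t)})^{-1}}\le1$. Then $v\ge\beta\bar w$ and $\bar w\ge\|c\|/\sqrt{\operatorname{tr}\Sigma^{(t)}}$. Hence
$$\operatorname{tr}\Sigma^{(t+1)}\le\operatorname{tr}\Sigma^{(t)}+\sqrt{\operatorname{tr}\Sigma^{(t)}}.$$
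The square root of the trace thus grows by at most $1/2$ per step, so $\operatorname{tr}\Sigma^{(t)}\le dt^2$. By AM–GM,
$$\log\det\Sigma^{(t)}\le2d\log t. \tag{14}$$

Let $\Phi_t=\|\hat\theta^{(t)}-\theta^\star\|^2_{\Sigma^{(t)}}$, $e_t=\langle c,\hat\theta^{(t)}-\theta^\star\rangle$ and $\xi=y-\langle c,\theta^\star\rangle$. The update adds $c\xi/v$ to the vector $\Sigma(\hat\theta-\theta^\star)$. The Sherman–Morrison formula gives
$$\Phi_{t+1}-\Phi_t=-\frac{e_t^2}{v+\bar w^2}+\frac{2e_t\xi}{v+\bar w^2}+\frac{\xi^2\bar w^2}{v(v+\bar w^2)}.$$

As long as $\Phi$ has not exceeded $\beta^2$, we have $\langle c,\theta^\star\rangle\le v$ and $|e_t|\le v$. The middle term is then a martingale difference bounded by $2$, with variance at most $4e_t^2/(v+\bar w^2)$. The last term lies in $[0,1]$. Its mean is at most $\bar w^2/(v+\bar w^2)\le\log(1+\bar w^2/v)$, which is the increase of $\log\det\Sigma$.

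Apply Lemma 2 to the middle term with $\nu=1/8$, and its second statement to the last term. We have $\Phi_1\le d$ and $v+\bar w^2\le2v$. So, except with probability $2e^{-\Lambda}$,
$$\Phi_t+\frac14\sum_{t'<t}\frac{e_{t'}^2}{v}\le d+4d\log t+9\Lambda\le14d\Lambda$$
for all $t\le T_0$ up to and including the first time that $\Phi_t>\beta^2$. Since $57d\Lambda\le\beta^2$, no such time exists, and item 1 follows.

**Item 2.** Within an interval, the product of the factors $e^{\lambda_t}\mathbb 1\{t\text{ regular}\}$ is a nonnegative martingale with mean one. By Ville's inequality it exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$.

**Item 3.** Fix a coordinate and condition on the start of interval $j$. At $\theta=\theta^\star$, the sum in (3) is a martingale with increment $\alpha_{j,l}\xi$ at each regular observation of interval $l$.

While items 1 and 2 hold, Lemma 4(a) bounds its total conditional variance by $\kappa w_j^2$. The same lemma gives $|\alpha_{j,l}|\le\kappa w_lw_j/v_l\le\sqrt\kappa\,w_j$. Apply Lemma 2 to both signs with $\nu=1/(\sqrt\kappa\,w_j)$. This yields (3) except with probability $2e^{-\Lambda}$.

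A union bound over coordinates and intervals gives total failure probability $O(DT_0e^{-\Lambda})\le\delta/2$. ∎

### A.2 Proof of Lemma 6

For a known transition, (11) gives $f_i,f_i'\ge v_i/2$ and $|f_i/f_i'-1|\le1/\Lambda$. For $|y|\le1/\Lambda$ we have $(1+y)^\Lambda\le1+\Lambda y+\Lambda^2y^2$. Both transition vectors sum to one, so (11) and (12) give, at each pair,
$$\sum_{s'\text{ known}}f'_{s'}\Big(\frac{f_{s'}}{f'_{s'}}\Big)^\Lambda\le1+\Lambda\sum_{s'\text{ unknown}}f'_{s'}+8\Lambda^2\beta^2h\le1+24\Lambda^3\beta^2h\le e^{\gamma h}.$$

Run the interval in $f'$. Let $Z_t$ be the likelihood ratio of $f$ to $f'$ along the path to its $t$-th step, with $Z_t=0$ if the interval has already ended. A step is regular with probability $e^{-\lambda}$, and $v_\ell\ge p_\ell\ge\ell_{\min}$. Therefore
$$\mathbb EZ_{t+1}^\Lambda\le e^{-\varepsilon\ell_{\min}/B}\,\mathbb EZ_t^\Lambda,\qquad\text{and so}\qquad\sum_t\mathbb EZ_t^\Lambda\le\frac{2B}{\varepsilon\ell_{\min}}.$$

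The expected number of visits to $(s,a)$ in $f$ is
$$(1+\omega(s,a))q(s,a)=\mathbb E\sum_tZ_t\mathbb 1\{(s_t,a_t)=(s,a)\}.$$
Since $Z\le2+2^{1-\Lambda}Z^\Lambda$ for $Z\ge0$, the sum in the lemma is at most $2^{2-\Lambda}B/(\varepsilon\ell_{\min})$. This is at most $\eta^2$ for large $C_0$, because $1/\eta\le2\Lambda^6dSA\sqrt K$. ∎

### A.3 Proof of Lemma 7

Let $q$ be a flow of some $f\in\mathcal P_m$. The quantity $\langle q,\omega\rangle$ is the probability that the last step is not regular. The quantity $\langle q,\sum_{s'\text{ unknown}}f_{s'}\rangle$ is the probability that the last step is regular and makes an unknown transition. These two sum to at most one. In particular, $\langle q,h\rangle\le1/\gamma$.

Let $U\ge0$ be a function on states with $U(g)=0$. Multiplying (5) by $U$ and summing gives
$$\langle q,fU-U\rangle=-U(s^m)+\langle q,\psi_U\rangle,\qquad\psi_U:=\omega U+\sum_{s'\text{ unknown}}f_{s'}U(s'). \tag{15}$$
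Here $U$ is read as a function of pairs through $U(s,a)=U(s)$. By the preceding paragraph and (12),
$$\langle q,\psi_U\rangle\le\max U,\qquad0\le\psi_U\le2\omega\max U.$$

Define
$$b=\tilde f_\ell-p_\ell+\tilde fV-pV,\qquad\sigma^2(s,a)=v_\ell+\sum_{s'}v_{s'}\big(V(s')-V(s)\big)^2.$$
Centering $V$ at $V(s)$ does not change $b(s,a)$. Cauchy–Schwarz then gives
$$|b|\le\sigma\sqrt x\le\tau\sigma\sqrt h+\sigma\sqrt u.$$
Also $\tilde f_\ell+\tilde fV-V=\Delta+b$. By (15), every flow of $\tilde f$ satisfies
$$\langle q,\tilde f_\ell\rangle=V(s^m)+\langle q,\Delta+b-\psi_V\rangle. \tag{16}$$

**Lemma 8.** *Every flow $q$ of $\tilde f$ satisfies $\langle q,\sigma^2\rangle\le19B^2+12B\langle q,\Delta\rangle$.*

*Proof.* At each pair,
$$\sum_{s'}\tilde f_{s'}(V(s')-V)^2=\tilde f(V^2)-V^2+2V(V-\tilde fV)\le\tilde f(V^2)-V^2+2B(\tilde f_\ell+|b|).$$
Let $W=\langle q,\sigma^2\rangle$. Apply the last inequality of (11), then (15) with $U=V^2$, and then (16). Since $4\beta^2/\gamma\le1/100$, we obtain
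$$W\le3B^2+6B\langle q,\tilde f_\ell\rangle+4B\langle q,|b|\rangle\le9B^2+6B\langle q,\Delta\rangle+10B\langle q,|b|\rangle.$$
Finally, $\langle q,|b|\rangle\le\sqrt{4\beta^2\langle q,h\rangle W}\le\sqrt W/10$ and $B\sqrt W\le(B^2+W)/2$. Rearranging proves the claim. ∎

Let $q^\star$ be the flow of $\pi^\star$ in $\tilde f$. Then $\langle q^\star,\Delta\rangle=0$, so $\langle q^\star,\sigma^2\rangle\le19B^2$. Combining (7) with (16) gives
$$\langle\tilde q,\Delta\rangle\le\langle\tilde q,|b|+3B\omega\rangle+\langle q^\star,|b|-B\omega\rangle+2\eta BSA-\eta B\sum_{s,a}\frac{q^\star}{\tilde q+\eta^2}. \tag{17}$$

At each pair, AM–GM gives
$$\tau\sigma\sqrt h\le B\omega+\frac{\tau^2\sigma^2}{4B\gamma},\qquad\sigma\sqrt u\le\frac{Bu}\eta+\frac{\eta\sigma^2}{4B},$$
$$q^\star\sigma\sqrt u\le\frac{\eta Bq^\star}{\tilde q+\eta^2}+\frac{(\tilde q+\eta^2)\,u\,q^\star\sigma^2}{4\eta B}.$$
Use the first two inequalities for $\tilde q$. Use the first and third for $q^\star$, noting that $q^\star\sigma^2\le19B^2$ at every pair. The negative terms in (17) cancel the corresponding positive ones. By Lemma 8 and $\eta SA\le\tau^2/\gamma$,
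$$\langle\tilde q,\Delta\rangle\le4B\langle\tilde q,\omega\rangle+\frac{6B}\eta\langle\tilde q+\eta^2,u\rangle+\frac{17B\tau^2}\gamma+\frac{6\tau^2}\gamma\langle\tilde q,\Delta\rangle.$$
Since $\tau^2/\gamma\le16/\Lambda^2\le1/12$, the last term can be moved to the left at the cost of a factor of two.

It remains to pass to the true flow. Lemma 6 and $u\le3$ give
$$\langle\tilde q,\omega\rangle\le2\langle\bar q,\omega\rangle+\eta^2,\qquad\langle\tilde q+\eta^2,u\rangle\le2\langle\bar q,u\rangle+6\eta^2SA.$$
Applied in the other direction, Lemma 6 bounds the expected sum of gaps:
$$\langle(1+\omega)\bar q,\Delta\rangle\le2\langle\tilde q,\Delta\rangle+2B\eta^2+2B\langle\bar q,\omega\rangle.$$
Together these inequalities prove Lemma 7. ∎

### A.4 Proof of Theorem 4.1

We work on $\Omega$ and use seven more concentration inequalities, which together fail with probability at most $7e^{-\Lambda}\le\delta/2$. All sums run over the early intervals, which contain $T$ steps. Let
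$$L=\sum_tp_{\ell,t}\ge\ell_{\min}T,\qquad\mathcal R=\Lambda^4\Big(\gamma Dd+\frac{\kappa K}\gamma\Big).$$
By AM–GM, $\mathcal R\ge\Lambda^4\sqrt K\ge\Lambda/\varepsilon$.

**The number of intervals.** By item 2 of $\Omega$, an early interval has at most $\Lambda B/(\varepsilon\ell_{\min})+1$ steps. Hence $T+1\le e^\Lambda$.

Fix a coordinate and an interval, and let $y$ be the sum of $w^2/v$ over the coordinate's observations in that interval. Regular steps contribute at most $1$ by (8), and a non-regular step contributes at most $1$. Therefore $y\le2\log(1+y)$, which is twice the increase of $\log\det\Sigma$. By (14) and (11),
$$\sum_th_t\le4Dd\Lambda,\qquad\sum_t\lambda_t\le8\gamma Dd\Lambda+2\varepsilon L/B.$$

Let $J$ count the steps that are non-regular or make an unknown transition. By (12), step $t$ is of this kind with conditional probability at most $2\lambda_t$. Lemma 2 gives
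$$J=O(\mathcal R+\varepsilon L/B),\qquad M\le K+J.$$

**The sum of gaps.** We apply Lemma 9 of Appendix B three times.

First, apply it to the indicators of non-regular steps, with $R=1$. This gives $\sum_m\langle\bar q_m,\omega_m\rangle\le2J+8\Lambda$.

Second, apply it to $u_t\mathbb 1\{t\text{ regular}\}$, with $R=3$. This is allowed because a flow from any starting state has $\langle q,u\rangle\le4\beta^2/\gamma\le1$. If $\kappa=d$, then $\tau\ge2\beta$ and $u$ vanishes. Otherwise $\kappa^2=SA$ and $1/\eta=\gamma\kappa$. In both cases (13) gives
$$\frac1\eta\sum_m\langle\bar q_m,u_m\rangle=O(\gamma\Lambda^4Dd)=O(\mathcal R).$$

Third, apply it to the gaps, with $R=4B/\varepsilon$. To check the hypothesis, note that a true flow from any state has $\langle q,p_\ell\rangle\le(B/\varepsilon)\langle q,\omega\rangle\le B/\varepsilon$. By (15), $\langle q,\Delta\rangle\le B/\varepsilon+B$, and a non-regular step adds at most $2B$.

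These three bounds, Lemma 7 and $M\tau^2/\gamma\le K\tau^2/\gamma+J$ yield
$$\sum_t\Delta_t=O(B\mathcal R+\varepsilon L). \tag{18}$$

**From gaps to regret.** Let $s'_t$ be the state reached at step $t$, and let $V$ be the optimal value of that step's context. Let $X_t$ be the conditional variance of $V(s_t')$. Then
$$X_t=\big[p_t(V^2)-V(s_t')^2\big]+\big[V(s_t')^2-V(s_t)^2\big]+\big[V(s_t)^2-(p_tV)^2\big].$$
The first bracket is a martingale difference with variance at most $4B^2X_t$. By Lemma 2 with $\nu=1/(8B^2)$, its sum is at most $\frac12\sum_tX_t+8B^2\Lambda$. The second bracket telescopes within episodes and sums to at most $B^2$. The third is at most $2Bp_{\ell,t}$, because $\Delta_t\ge0$. Thus
$$\sum_tX_t\le4BL+18B^2\Lambda.$$

Let $L^\star\le BK$ be the sum of the optimal initial values of the episodes begun so far. Sum the identity $p_{\ell,t}=\Delta_t+V(s_t)-p_tV$, and apply (18) and Lemma 2 with $\nu=\varepsilon/B$:
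$$L\le L^\star+\sum_t\Delta_t+\sum_t\big(V(s_t')-p_tV\big)\le L^\star+O(B\mathcal R+\varepsilon L).$$
Since $\varepsilon\le1/\Lambda$ is small, $L=O(BK+B\mathcal R)$. It follows that $\varepsilon L=O(B\mathcal R)$. By Lemma 2 with $\nu=\varepsilon$, the realized loss is at most
$$(1+\varepsilon)L+\Lambda/\varepsilon\le L^\star+O(B\mathcal R).$$

**Termination.** The choice of $\gamma$ gives
$$\mathcal R=O\big(\Lambda^4S\sqrt{\kappa dAK}+\Lambda^{10}d^2S^2A\big).$$
For large $C_0$ this implies $T\le L/\ell_{\min}\le T_0-1$. Any further interval would therefore also be early, so there is none. All $K$ episodes have ended, and $R_K=O(B\mathcal R)$. ∎

### A.5 Proof of Theorem 4.2

Apart from the parameters in the theorem, notation in this subsection is local. Let $G=2^r$ be the largest power of two with $4G\le S$, and set
$$N=GA,\qquad n=\lfloor\min\{d/4,\sqrt N\}\rfloor,\qquad Q=\lfloor d/(4n)\rfloor,\qquad\Phi=GQN/2,$$
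$$L=\lfloor K/\Phi\rfloor,\qquad\Delta^2=\frac{n^2}{1000L\log(2N)},\qquad\rho=\frac1{r^2Gn},\qquad\varphi=\frac\rho{2rG}.$$
For large $C_1$ we have $n\ge\kappa/8\ge2500\log(2N)$ and $2r+2Qn\le d$. The assumption on $K$ gives $L\ge n^2$, so $\Delta\le1/2$.

**The instance.** Episodes start at the root of a complete binary tree with $G$ leaves, which the learner descends deterministically. An *arm* is one of the $N$ leaf-action pairs, and playing it is a *pull*. There are also $2G$ *gates* $(u,y)$, with label $u\in\{0,1\}^r$ and sign $y\in\{\pm1\}$, and one *trap*. Any remaining states lead directly to $g$.

The trap has loss $1/2$. It moves to $g$ with probability $1/B$ and otherwise stays. Every other state has loss $\varphi/(2r+4)\ge1/(dS^2\log_2^4S)$.

Draw independent uniform vectors $\theta_{i,u,b}\in\{\pm1\}^n$, one for each arm $i$, label $u$ and block $b\in[Q]$. The mixture has two kinds of components, and any unused components copy the first one.

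- *Address* component $(j,\sigma)\in[r]\times\{0,1\}$ sends every arm to a uniformly random gate among the $G$ gates with $u_j\ne\sigma$.
- *Signal* component $(b,k,\varsigma)\in[Q]\times[n]\times\{\pm1\}$ sends arm $i$ to gate $(u,y)$ with probability $(1+y\varsigma\Delta\theta_{i,u,b}(k))/(2G)$.

In every component and under every action, a gate exits with probability $\varphi$. A positive gate exits to $g$, and a negative gate exits to the trap. If gate $(u,y)$ does not exit, it returns to the root in address components with $u_j\ne\sigma$, and it stays in place in all other components.

Under every context and policy, the expected number of gate steps is at most $1/\varphi$. Each descent takes at most $r+1$ steps and is followed by a gate step. So every policy is proper and has value at most $1/2+B/2\le B$.

**The contexts.** For $x\in\{\pm1\}^n$, the context $c(u,b,x)$ puts mass $(1-\rho)/r$ on each address component $(j,u_j)$ and mass $\rho/n$ on each signal component $(b,k,x_k)$. Arm $i$ then reaches gate $(u',y)$ with probability
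$$\frac{(1-\rho)\operatorname{dist}(u,u')}{rG}+\frac\rho{2G}(1+y\mu_{i,u'}),\qquad\mu_{i,u'}=\frac\Delta n\langle\theta_{i,u',b},x\rangle,$$
where dist is Hamming distance. Call a pull *live* if $u'=u$. The sign of a live pull has mean $\mu_{i,u}$. Given any other label, the mean of the sign has absolute value at most $\rho r\Delta$.

A pull is live with probability $\rho/G$, and a live pull is the last pull of its episode. An episode therefore has at most $G/\rho$ pulls in expectation. After a non-live pull, the gate exits before returning to the root with probability at most $2r\varphi=\rho/G$. So an episode contains a live pull with probability $\varpi\ge1/2$, and by symmetry $\varpi$ is the same for all $u$.

The labels and the times spent in gates do not depend on the actions, the signs, $x$ or $\theta$. The learner affects its expected loss only through the sign of the last pull. A negative sign costs $B/2$ in expectation.

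**The adversary.** For each pair $(u,b)$ in a fixed order, the adversary runs $N/2$ *phases* of $L$ episodes. This gives $\Phi$ phases. Leftover episodes use any context and have nonnegative expected regret by Lemma 1.

Let $\mathcal H$ be the history at the start of a phase, including the adversary's earlier choices. The adversary picks a *target* $I$ uniformly among the arms not yet targeted for $(u,b)$. Let $\nu$ be the law of $\theta_{I,u,b}$ given $\mathcal H$, and let $\mathcal U$ be uniform on $\{\pm1\}^n$. The adversary takes the coupling of $\nu$ and $\mathcal U$ from Lemma 10 and draws $x$ from its conditional law given $\theta_{I,u,b}$. It plays $c(u,b,x)$ throughout the phase.

Each transition probability and each draw of $x$ involves at most one of the vectors. The vectors therefore stay independent given the history, and $\nu$ can be computed without knowing the learner's rule. Given $\mathcal H$ and $I$, the vector $x$ is uniform and independent of all vectors other than $\theta_{I,u,b}$. In particular, $I$ is still uniform over at least $N/2$ candidates given $(\mathcal H,x)$.

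By averaging, it suffices to bound the expected regret of a deterministic learner on this random instance. We need three estimates.

**(i) The other arms have small means.** Let $\zeta=\max_{i\ne I}|\mu_{i,u}|$. A normalized Rademacher sum $Z$ satisfies $\mathbb Ee^{Z^2/4}\le\sqrt2$. Jensen's inequality gives
$$\mathbb E\zeta^2\le4\Delta^2\log(2N)/n,\qquad\text{so}\qquad\mathbb E\zeta\le0.04\Delta.$$

**(ii) The target has a large mean.** Follow the divergence of each vector's conditional law from $\mathcal U$ until that vector is targeted. It starts at zero and changes only when we observe the sign of a pull involving the vector. Its expected increase is the conditional mutual information between the vector and the sign. Comparing with a fair sign bounds this by the expected square of the sign's mean.

In one episode, a live pull of an untargeted vector contributes at most $\mathbb E\zeta^2$. The non-live pulls contribute at most $(G/\rho)(\rho r\Delta)^2=\Delta^2/n$. The average over phases of $\mathbb E\,\mathrm{KL}(\nu\|\mathcal U)$ is thus at most
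$$5L\Delta^2\log(2N)/n=n/200.$$
By Lemma 10 and concavity, the average over phases of $\mathbb E\mu_{I,u}$ is at least $\Delta(1-\sqrt{2/200})=0.9\Delta$.

**(iii) The target is rarely pulled.** Condition on $(\mathcal H,x)$. Let $N_i$ count the live pulls of arm $i$ in the phase, so that $\sum_iN_i\le L$. Let $\mathbb P_i$ be the law of the phase given $I=i$. Let $\mathbb P_0$ be its law under the same context when all vectors are drawn from their laws given $\mathcal H$ alone.

These two experiments differ only in the law of $\theta_{i,u,b}$, which affects only live pulls of $i$. Two signs with means in $[-\Delta,\Delta]$ have divergence at most $4\Delta^2/(1-\Delta^2)\le6\Delta^2$. Convexity and the chain rule give $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le6\Delta^2\mathbb E_0N_i$. By Pinsker's inequality,
$$\mathbb E_iN_i\le\mathbb E_0N_i+L\sqrt{3\Delta^2\mathbb E_0N_i}.$$
Averaging over the candidates and using $n^2\le N$, we get
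$$\mathbb EN_I\le2L/N+L\sqrt{6\Delta^2L/N}\le0.1L.$$

**Conclusion.** Compare the learner with the policy that always pulls the target. The number of live pulls in a phase has mean $\varpi L$ and is independent of $\mu_{I,u}$. The expected regret of the phase is therefore at least
$$\frac B4\Big(\varpi L\,\mathbb E\mu_{I,u}-\Delta\,\mathbb EN_I-L\,\mathbb E\zeta-2L\rho r\Delta\Big).$$
Sum over phases, using (i)–(iii) and $2\rho r\le0.01$. This gives
$$\mathbb ER_K\ge\frac{B\Phi L\Delta}{16}=\frac B{16}\sqrt{\frac{(\Phi n^2)(\Phi L)}{1000\log(2N)}}.$$
The theorem follows because $\Phi L\ge K/2$ and $\Phi n^2=\frac12G^2A(Qn)n=\Omega(\kappa dS^2A)$. ∎

On these instances the loss of an episode is at most a sum of two scaled geometric variables, so $\mathbb ER_K^2=O(B^2K^2)$ for every learner. A regret bound that holds with probability $1-K^{-2}$ thus holds in expectation up to $O(B)$. Hence Theorem 4.2 also limits high-probability guarantees such as Theorem 4.1.

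## B Concentration inequalities

Let $\mathbb E_m$ denote expectation given everything up to the start of interval $m$, including its context.

**Lemma 9.** *Let $\zeta_t\in[0,R]$ be adapted, and let $Z_m$ be its sum over interval $m$. Suppose that, at the start of each interval and after each step, the conditional expectation of the sum over the rest of the interval is at most $R$. Then each of the following holds for all $n$ with probability at least $1-e^{-\Lambda}$:*
$$\sum_{m\le n}Z_m\le2\sum_{m\le n}\mathbb E_mZ_m+4R\Lambda,\qquad\sum_{m\le n}\mathbb E_mZ_m\le2\sum_{m\le n}Z_m+8R\Lambda.$$

*Proof.* We have $Z_m^k\le k!\sum_{t_1\le\dots\le t_k}\zeta_{t_1}\cdots\zeta_{t_k}$. Summing out the last index costs a factor of at most $2R$ in conditional expectation. Hence $\mathbb E_mZ_m^k\le k!(2R)^{k-1}\mathbb E_mZ_m$. The exponential series and the bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give
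$$\mathbb E_me^{Z_m/(4R)}\le e^{\mathbb E_mZ_m/(2R)},\qquad\mathbb E_me^{-Z_m/(4R)}\le e^{-\mathbb E_mZ_m/(8R)}.$$
Apply Ville's inequality to the two resulting supermartingales. ∎

**Lemma 10** (Marton, 1986). *Every distribution $\nu$ on $\{\pm1\}^n$ has a coupling with the uniform distribution $\mathcal U$ whose expected Hamming distance is at most $\sqrt{n\,\mathrm{KL}(\nu\|\mathcal U)/2}$.*
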